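# Pairwise models out of equilibrium: an exact solution of the extrapolation problem for sparsely firing random networks

Claude

*Autonomous unpublished manuscript*

Pairwise maximum entropy models describe the spike patterns of small neuronal populations very well. The extrapolation problem asks whether they still do so in a large network. We solve it for Glauber networks of $M$ neurons whose synapses are bounded, balanced, possibly asymmetric, and drawn independently for each pair of neurons. We work in a sparse limit, with $M^{o(1)}$ neurons active at a time and input variance $o(\log M)$. In this limit the non-equilibrium steady state is an explicit average over the orders in which the neurons could have fired. From it we obtain the entropies of the data and of the fitted pairwise model at every value of $N\delta$, the mean number of recorded spikes per bin. When the pairwise correlations are not degenerate, the fraction of the multi-information missed by the pairwise model increases with $N\delta$ to an explicit plateau. Finer bins lower the plateau, but cannot remove it if the synapses are asymmetric. For weak synapses with uncorrelated reciprocal strengths, its lowest value is one half. For instantaneous patterns and a fixed asymmetric synaptic law, models of order four also miss a fixed fraction as $N\delta\to\infty$, whereas models of order six miss a vanishing fraction.

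## 1 Introduction

A pairwise model replaces the distribution of the spike patterns of $N$ neurons by the distribution of largest entropy with the same means and pairwise correlations. Its misfit is usually measured by

$$\Delta=\frac{S_{\rm pair}-S_{\rm true}}{S_{\rm ind}-S_{\rm true}},\tag{1}$$

where $S_{\rm true}$, $S_{\rm pair}$ and $S_{\rm ind}$ are the entropies of the data, of the pairwise model, and of independent neurons with the same means. The denominator is the multi-information.

Let $\delta$ be the probability that a neuron fires in a time bin. Roudi, Aurell and Hertz [1], following [2], derived a low-rate expansion in which $\Delta$ is of order $N\delta$. A good fit at small $N\delta$ therefore says little about the whole network, and they asked what happens at realistic sizes. They also stressed that a network with asymmetric synapses is out of equilibrium, and their simulations showed no evident link between fitted couplings and synapses. This led them to propose the asymmetric Glauber model.

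Here we compute $\Delta$ for data generated by that model, with balanced random synapses and sparse firing, without expanding in $N\delta$ or in the synaptic strength. There are two obstacles. Without detailed balance the true distribution is unknown. In addition, $S_{\rm pair}$ is defined by about $N^2/2$ exact constraints, so an approximation to the true distribution does not by itself determine it.

After defining the model and reviewing earlier work, we find the steady state in sec. 3. In sec. 4 we obtain the entropies, the fitted model, and the dependence of $\Delta$ on population size and bin width. In sec. 5 we ask which order of maximum entropy model is sufficient. The proofs are in the appendices.

### 1.1 The network and its spike patterns

There are $M$ neurons with boolean states $r_i$. Each is updated at the times of an independent Poisson process of rate one. At an update, neuron $i$ starts a spike ($r_i=1$) with probability

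$$\frac{zW_i}{1+zW_i},\qquad W_i=\exp\Big(\sum_j\mathcal J_{ij}r_j\Big),\tag{2}$$

and is otherwise set to $0$. A spike lasts until the next update of its neuron. This is the Glauber model of [1, sec. 5.2] in boolean variables, with external field $\log z$ and $\mathcal J_{ii}=0$.

Put $w_{ij}=e^{\mathcal J_{ij}}$. The pairs $(w_{ij},w_{ji})$, $i<j$, are independent, with a common law $Q$ that is invariant under exchanging the two entries. The two entries may be dependent in any way. Writing $\mathbb E$ for the average over synapses, we assume

$$|\mathcal J_{ij}|\le s,\qquad \mathbb E\,w_{ij}=1.\tag{3}$$

The second condition is what we mean by *balance*: on average, a spike leaves the firing odds of the other neurons unchanged.

We record neurons $1,\dots,N$, with $N\le M$. The *pattern* is the set $A$ of recorded neurons that start a spike in a bin of width $T$, and we put $\delta=zT$. We also consider *snapshots*, denoted by $T=0$. There $A$ is the set of recorded neurons active at one instant, and $\delta=z$. Let

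$$\lambda=Mz,\qquad \mu=N\delta .$$

We let $M\to\infty$, with all parameters allowed to depend on $M$, in the *sparse regime*

$$s,\,T=O(1),\qquad \lambda\le M^{o(1)},\qquad \mu\ge M^{-o(1)},\qquad \lambda s^2=o(\log M).\tag{4}$$

This includes synapses of order one with any fixed $\lambda$ and $\mu$. It also includes the scaling $s\sim\lambda^{-1/2}$ with $\lambda\to\infty$.

The distribution $p_{\rm true}$ of the pattern may be taken in either of two settings, and the results are the same in both.

1. The network starts silent, and the bin begins at any time between $2\log^2M$ and a fixed power of $M$.
2. The network is exactly stationary and has a ceiling $L$ on its activity: a silent neuron cannot fire while $L$ others are active. Here $L$ is any integer with

$$L=M^{o(1)},\quad Ls^2=o(\log M),\quad \frac L\lambda\to\infty,\quad \frac{L\log(L/\lambda)}{\log M}\to\infty.\tag{5}$$

Such an $L$ always exists under Eq. (4); see Appendix A. We call a quantity *negligible* if it is smaller than every power of $1/M$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

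## 2 Review of earlier results

Small values of $\Delta$ were first measured in groups of about ten retinal cells [3, 4]. The low-rate expansion [1, 2] accounts for this and identifies $N\delta\sim1$ as the crossover beyond which measurements may become informative. Larger recordings show systematic departures from pairwise models [5, 6]. The large-$N$ misfit has been computed for homogeneous populations with common input [7], which have no recurrent dynamics.

For asymmetric networks, the dynamics of order parameters is known under extreme dilution [8] and in dynamical mean-field theory [9]. Mean-field methods also give low-order correlations [10–12]. Certain directed lattice models have Gibbs steady states [14]. The closest work to ours is that of Dettmer, Nguyen and Berg [13], who expanded the two- and three-point correlations of the asymmetric Glauber model to third order in the couplings. None of these works gives the probabilities of whole patterns in a disordered asymmetric network, or its $\Delta$.

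We use several ideas from other fields. The synapses inside a snapshot turn out to follow a planted ranking model, and our crossover corresponds to the recovery threshold found for such models by Kunisky, Spielman and Yu [15]. Correcting moments by changing the weights of very small configurations is a device of Kuna, Lebowitz and Speer [16]. The result on order six uses finite forcibility in the spirit of Lovász and Szegedy [17], together with a large deviation bound of the type proved by Chatterjee and Varadhan [18].

## 3 The steady state as an average over firing orders

Give each neuron of a set $A$ an independent random time interval $x_i$. Its start is uniform in the bin and its length is exponential with mean one. Write $j\to i$ if $x_i$ starts during $x_j$, and define

$$F(A)=E_x\prod_{i,j\in A:\ j\to i}w_{ij}.\tag{6}$$

For snapshots, take uniform starts in $[0,1]$ and infinite lengths. Then

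$$F(A)=\frac1{|A|!}\sum_{\text{orderings of }A}\ \prod_{j\text{ before }i}w_{ij}.$$

Let $b(A)=\delta^{|A|}(1+\delta)^{-N}$ be the distribution of independent neurons with firing odds $\delta$, and put $\epsilon=M^{-0.45}$.

**Theorem 1.** *Assume Eqs. (3) and (4), in either setting of sec. 1.1. With overwhelming probability over the synapses, there is a function $\beta\ge0$ with negligible sum such that*

$$p_{\rm true}(A)\ge(1-\epsilon)\,b(A)F(A)-\beta(A)\quad\text{for all }A,\tag{7}$$

*and* $\sum_A|p_{\rm true}(A)-b(A)F(A)|=O(\epsilon)$.

The intuition is as follows. The likelihood of a history contains a factor $w_{ij}$ each time $i$ fires while $j$ is active. Spikes outside the pattern could belong to almost any neuron, and summing over their identities replaces their factors by $\mathbb Ew=1$. Only the factors inside the pattern remain. Appendix A proves this and shows that the network cannot be trapped in atypical states.

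For symmetric synapses and snapshots, every ordering gives the same product, and we recover the Gibbs distribution. For any synapses, the snapshot weight $F$ is unchanged by transposing the synaptic matrix, since this only reverses the orderings. This symmetry was noticed at second order in the couplings in [13].

## 4 Quality of the pairwise model

### 4.1 Entropy differences

Two of the intervals $x_i$ overlap with probability

$$u=\frac{2(T-1+e^{-T})}{T^2},$$

which decreases with $T$ from the snapshot value $u=1$. For a pair of neurons, Eq. (6) gives

$$g_{ij}\equiv F(\{i,j\})=1+u\Big(\frac{w_{ij}+w_{ji}}2-1\Big).\tag{8}$$

For $k\ge2$, put $F_k=F(\{1,\dots,k\})$ and

$$d_k=\binom k2^{-1}\mathbb E\,[F_k\log F_k].$$

These numbers depend only on $Q$ and $T$. Let $K$ be a Poisson variable with mean $\mu$.

**Theorem 2.** *Under the assumptions of Theorem 1, w.o.p.,*

$$S_{\rm ind}-S_{\rm true}=\frac{\mu^2}2E\,d_{K+2}+O(M^{-1/4}),\qquad S_{\rm ind}-S_{\rm pair}=\frac{\mu^2}2d_2+O(M^{-1/4}).\tag{9}$$

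*The fitted pairwise model is within $M^{-1/8}$ in total variation of the boolean Ising model with fields $\log\delta$ and couplings $\log g_{ij}$. If $d_2\ge M^{-o(1)}$, then $\Delta=\Delta(N\delta)+o(1)$, where*

$$\boxed{\ \Delta(\mu)=1-\frac{d_2}{\sum_{k\ge0}e^{-\mu}\dfrac{\mu^k}{k!}\,d_{k+2}}\ }\tag{10}$$

The proof is in Appendix B. The leading low-rate term for $S_{\rm ind}-S_{\rm pair}$ thus remains asymptotically exact at every $N\delta$, and all higher terms contribute to the misfit.

The theorem also relates functional to synaptic connectivity. A fitted coupling equals $\log[p(\{i,j\})p(\emptyset)/(p(\{i\})p(\{j\}))]$, where $p$ is the fitted model. For bounded $\mu$, the total variation bound gives these probabilities with vanishing relative error for all but a vanishing fraction of the pairs. For those pairs the fitted coupling is $\log g_{ij}+o(1)$.

### 4.2 Dependence on population size and time bin

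Put $\kappa=\mathbb E[w_{12}\log w_{12}]$. For weak synapses this is about half the variance of $\mathcal J_{12}$. Let $\eta$ be the correlation coefficient of $w_{12}$ and $w_{21}$.

**Theorem 3.** *Let $Q$ satisfy Eq. (3), and suppose $d_2>0$.*

*(a) The function $\Delta(\mu)$ is nondecreasing. It equals $\mu(d_3-d_2)/d_2+O(\mu^2)$ for small $\mu$, and as $\mu\to\infty$ it tends to*

$$\Delta_\infty=1-\frac{\mathbb E[g_{12}\log g_{12}]}{u\,\mathbb E[w_{12}\log w_{12}]}.\tag{11}$$

*(b) The plateau $\Delta_\infty$ is strictly increasing in $T$. It vanishes if and only if $T=0$ and $w_{12}=w_{21}$ almost surely. As $s\to0$,*

$$\Delta_\infty=1-u\,\frac{1+\eta}2+O(s).\tag{12}$$

*(c) With $C$ depending only on an upper bound for $s$,*

$$\Delta(\mu)\le C\,\frac{\mu\kappa^2}{d_2},\qquad \Delta_\infty-\Delta(\mu)\le\frac C{u\sqrt{\mu\kappa}}.$$

The proof is in Appendix C. Part (a) recovers the linear law of [1, 2] and continues it to all $N\delta$.

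Part (b) confirms that finer bins help, and shows how much. Shrinking the bin at fixed $N$ sends $\Delta$ to zero because it sends $\mu$ to zero. For populations large enough to be on the plateau, the gain stops at a floor set by the asymmetry. For weak synapses this floor is $(1-\eta)/2$.

Part (c) places the crossover at $N\delta\,\kappa\sim1$ whenever $d_2$ is comparable to $\kappa$. For weak synapses this is far beyond $N\delta\sim1$. As an example, take snapshots, independent $w_{12}$ and $w_{21}$, $\kappa\asymp s^2\asymp1/\log M$ and $\lambda=(\log M)^{3/2}$. A sample with $1\ll N\delta\ll\log M$ has $\Delta\to0$, while the whole network has $\Delta\to1/2$. An excellent fit far outside the low-rate regime therefore need not extrapolate.

## 5 Extension to models of higher order

Let $S_m$ be the largest entropy compatible with all moments of $p_{\rm true}$ up to order $m$. Define $\Delta_m$ by Eq. (1) with $S_m$ in place of $S_{\rm pair}$. The average over orderings in Eq. (6) involves the whole pattern, so one might expect every finite order to fail. This is not the case.

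**Theorem 4.** *Under the assumptions of Theorem 1, consider snapshots and a fixed law $Q$ with $Q(w_{12}\ne w_{21})>0$, and let $\mu\to\infty$.*

*(a) There is $c=c(Q)>0$ such that $\Delta_4\ge c$ with probability tending to one.*

*(b) $\Delta_6\to0$ in probability.*

The least sufficient order is therefore five or six. We do not determine which. The proof, in Appendix D, shows that the statistics of six neurons force the synapses inside a large pattern to carry as much information as a hidden firing order gives them. The statistics of four neurons can be reproduced at a lower cost in entropy.

## 6 Discussion

In these networks the pairwise model sees, for each pair, an average over three possibilities: $i$ acted on $j$, $j$ acted on $i$, or their spikes did not overlap. It treats these alternatives as independent from pair to pair. In the data they all come from a single set of spike times. Once a pattern holds enough spikes to reveal those times, ignoring this constraint costs a fixed fraction of the multi-information.

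The results are asymptotic and concern statistically homogeneous, balanced networks. They do not cover a firing probability that stays fixed as $M\to\infty$, distinct cell types, or common input.

# Appendices

Throughout, $C$ denotes constants independent of $M$, and $p=p_{\rm true}$.

## A The steady state

To see that Eq. (5) can be met, increase $s$ if necessary so that $s^2\ge1/(1+\lambda)$. Put $y=\log M/(\lambda s^2)$ and take $L=\lceil\lambda y/\sqrt{\log y}\rceil$.

Fix any $L$ obeying Eq. (5). A Poisson variable of mean $C\lambda$ then exceeds $L/3$ with negligible probability. Increasing $s$, we may assume $Ls^2\ge1$. Put

$$h=(Ls^2)^{1/4}(\log M)^{3/4},\quad R=e^{4h}=M^{o(1)},\quad \epsilon_0=M^{-0.48},\quad t_1=\log^2M.$$

Then $h\gg Ls^2$ and $h^2/(Ls^2)\gg\log M$. The Azuma–Hoeffding inequality gives the following fact.

(∗) *A sum of at most $2L$ terms, each bounded by $s$ in absolute value and with conditional mean at most $Cs^2$ given the preceding terms, exceeds $h$ with negligible probability.*

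Jensen's inequality gives $\mathbb E\mathcal J_{12}\le0$. Hence, under each of the reweighted laws $w_{12}Q$ and $w_{21}Q$, the mean of $\mathcal J_{12}$ is at most $s(e^s-1)\le Cs^2$. We call $\sum_{j\in B}\mathcal J_{ij}$ the *input* from $B$ to $i$.

### A.1 Properties of the synaptic matrix

For disjoint sets $B,B'$ with $|B|+|B'|\le2L$, and $k\notin B\cup B'$, define

$$Y_k=\prod_{j\in B}w_{kj}\prod_{j\in B'}w_{jk},\qquad \hat Y_k=Y_k\,\mathbf 1\{Y_k\le R\}.$$

Put $\hat Y_k=0$ for $k\in B\cup B'$.

**Lemma 1.** *W.o.p. the following hold for all such $B,B'$ and all neurons $i$.*

*(a) $|\sum_{k\in V}\hat Y_k-|V||\le M\epsilon_0$ for $V=\{1,\dots,M\}$ and for $V=\{N+1,\dots,M\}$.*

*(b) $\sum_k\hat Y_k\mathcal J_{ik}\le CMs^2$.*

*(c) At most $|B|/2$ neurons receive an input above $h$ from $B$.*

*Proof.* The $Y_k$ are independent with mean one. Applying (∗) under the law reweighted by $Y_k$ shows that $\mathbb E(Y_k-\hat Y_k)$ is negligible. The terms of (b) with $k\ne i$ are also independent, with means at most $Cs^2$, and the term $k=i$ is zero. By Hoeffding's inequality, each sum deviates from its mean by more than $M\epsilon_0/2$ with probability at most $\exp(-M^{0.04-o(1)})$. There are only $\exp(M^{o(1)})$ choices of $B,B',i$, and $\epsilon_0\ll s^2$. This proves (a) and (b).

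If (c) fails, some set of $n=\lfloor|B|/2\rfloor+1$ neurons receives a total input above $nh$ from $B$. This total is a sum of at most $2nL$ independent terms, one per unordered pair, bounded by $2s$ and with nonpositive means. The probability is at most $\exp(-nh^2/(16Ls^2))$. There are at most $2M^{3n}$ choices of the two sets, so the sum over $n\ge1$ is negligible. ∎

### A.2 Forgetting the initial state

Fix synapses satisfying Lemma 1. Call a set *calm* if it has at most $L/2$ elements and gives an input of at most $h$ to every neuron.

**Lemma 2.** *Run the network with ceiling $L$ from any allowed state. W.o.p. the active set at time $t_1$ is calm, and any given neuron belongs to it with probability at most $M^{-1+o(1)}$. These bounds are uniform in the initial state. If the network starts silent, then w.o.p. it does not reach the ceiling before time $M^C$.*

*Proof.* Call a spike *regular* if it starts after time $0$, at a moment when its neuron $k$ has $W_k\le R$. All other spikes, including the initial ones, are irregular.

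By Lemma 1(a), regular spikes start at total rate at most $\lambda(1+\epsilon_0)+LzR\le2\lambda$. Each ends at rate one. Their number is therefore dominated by an infinite-server queue with arrival rate $2\lambda$, and w.o.p. stays below $L/2$ until time $M^C$.

Let $X$ be the input to a fixed neuron $i$ from the regular spikes in progress. We claim that w.o.p. $X\le h$ until time $M^C$. This is trivial if $sL\le h$, so suppose $sL>h$. For $1\le\theta\le1/s$, use $e^x-1\le x+x^2$ on $[-1,1]$ to bound the drift of $e^{\theta X}$ divided by $e^{\theta X}$:

- Ends of spikes contribute at most $-\theta X+L\theta^2s^2$.
- Regular spikes of silent neurons contribute at most $C\lambda\theta^2s^2$, by Lemma 1(a,b).
- Regular spikes started by neurons that are already active, and the denominators in Eq. (2), add $O(LzR)$.

The drift is thus at most $e^{\theta X}(C_0\theta^2s^2L-\theta X)$ for some constant $C_0\ge1$. The choice $\theta=h/(2C_0s^2L)$ lies in the allowed range for large $M$, and makes the drift at most $e^{\theta h/2}$. By optional stopping, $X$ exceeds $h$ before time $M^C$ with probability at most $(1+M^Ce^{\theta h/2})e^{-\theta h}$. This is negligible, even after a union bound over $i$.

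While these bounds on $X$ hold, any neuron with $W_k>R$ receives an input above $h$ from the set $B$ of neurons carrying irregular spikes. By Lemma 1(c), irregular spikes then start at rate at most $|B|/2$, and they end at rate $|B|$. The probability that $B$ is nonempty at time $t_1$ is therefore at most $Le^{-t_1/2}$ plus a negligible term. From a silent start, $B$ stays empty as long as the bounds on $X$ hold.

Finally, a given neuron starts a regular spike before $t_1$ with probability at most $t_1zR$. ∎

By Lemma 2, setting 1 differs negligibly from the network with a ceiling. It suffices to treat the latter, from an arbitrary initial state, with the bin beginning at any time after $2t_1$.

Every spike that starts in the bin is either in progress at its end or is ended by an update of an active neuron. Such updates have total rate at most $L$. Hence

$$p(|A|>L')\text{ is negligible},\qquad L'=L\log^2M.\tag{A-1}$$

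### A.3 Proof of Theorem 1

First let $N=M$. Shift time so that the bin begins at $t_1$, and condition on a calm active set $A_0$ at time $0$. Fix a pattern $A$ disjoint from $A_0$, with $|A|\le L$.

**A reference process.** On $[0,t_1+T]$, let new spikes start at rate $\lambda$ and carry independent uniform labels in $\{1,\dots,M\}$. Let all spikes, initial and new, end at rate one. A new spike is *visible* if it would be recorded in the pattern, and *hidden* otherwise. Consider histories whose visible labels are distinct and form $A$, and which satisfy the following conditions.

(G1) The initial spikes end before $t_1/2$, and those in progress never give an input above $2h$.

(G2) There are at most $Lt_1$ new spikes, with fewer than $L/2$ in progress at any time. At most $L$ are visible, and these start after $t_1/2$. The visible spikes in progress never give an input above $h$.

(G3) The hidden labels are distinct and lie outside $A_0\cup A$. The hidden spikes in progress never give an input above $h$.

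Along such a history the ceiling is inactive and every $W_k\le R$. Comparing jump rates, the density of the true process with respect to the reference process is

$$\Lambda\prod_{\text{starts and ends}}\frac1{1+zW}\ \exp\int\Big(\lambda-\sum_{k\text{ silent}}\frac{zW_k}{1+zW_k}\Big)dt\ \ge\ (1-M^{-0.48+o(1)})\,\Lambda.\tag{A-2}$$

Here $W$ is the value for the neuron being updated, and $\Lambda$ contains a factor $w_{ij}$ whenever a new spike labelled $i$ starts during a spike labelled $j$. The inequality follows from Lemma 1(a). Initial and visible spikes do not overlap. So $\Lambda$ consists of the product $\Lambda_{\rm vis}$ over visible pairs and of factors that involve hidden spikes.

**Summing over hidden labels.** Fix the times and the visible labels, subject to (G1) and (G2). Label the hidden spikes one by one, in decreasing order of their end times. Any previously labelled hidden spike that overlaps the current one is still in progress when the current one ends. The current spike therefore overlaps at most $2L$ labelled spikes, counting the initial and visible ones.

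If the current spike receives label $k$, the corresponding factors of $\Lambda$ multiply to a variable $Y_k$ as in Lemma 1. Choose $k$ among the unused labels with probability proportional to $\hat Y_k$. Only $M^{o(1)}$ labels are in use, so by Lemma 1(a) each normalizing sum is at least $M(1-2\epsilon_0)$. The average of $\Lambda\mathbf 1_{\rm (G3)}$ over uniform hidden labels is thus at least

$$\Lambda_{\rm vis}\,(1-2\epsilon_0)^{Lt_1}\,P(\text{(G3) holds for the sequential choice}).$$

By Lemma 1(b), each chosen label $k$ gives $\mathcal J_{ik}$ a conditional mean of at most $Cs^2$, for every $i$. Apply (∗), with a union bound over $i$ and over the $M^{o(1)}$ sets of hidden spikes that are simultaneously in progress. It shows that (G3) holds w.o.p.

**Removing (G1) and (G2).** Condition (G1) is independent of the new spikes, and it holds w.o.p. Indeed, the survivors of each given size form a uniform random subset of the calm set $A_0$, so Hoeffding's inequality for sampling without replacement applies.

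Without (G2), the reference expectation of $\Lambda_{\rm vis}$, on the event that the visible labels are distinct and form $A$, is

$$e^{-M\delta}\,\delta^{|A|}F(A).$$

For snapshots, $\delta$ is replaced here by $\delta(1-e^{-t_1})$, a negligible relative change.

Let $\beta(A)$ be the part of this expectation on which (G2) fails. It does not depend on $A_0$. The quantity $\mathbb E\sum_A\beta(A)$ is at most the probability that (G2) fails when the synapses are reweighted by $\Lambda_{\rm vis}$. Under this reweighting distinct pairs remain independent, so this probability is negligible by (∗) and Poisson tail bounds. Markov's inequality makes $\sum_A\beta(A)$ negligible w.o.p.

Now average over $A_0$. By Lemma 2 it is calm and disjoint from $A$ with probability $1-M^{-1+o(1)}$. This gives

$$p(A)\ge(1-M^{-0.47})\,e^{-M\delta}\delta^{|A|}F(A)-\beta(A).\tag{A-3}$$

Since $\mathbb EF=1$, the sets with $|A|>L$ have negligible expected weight and can be absorbed into $\beta$.

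**Recording part of the network.** For $N<M$, take $A\subset\{1,\dots,N\}$ with $|A|\le L$, and let $n\le L$. Summing over one label at a time with Lemma 1(a) gives

$$\sum_{B\subset\{N+1,\dots,M\},\ |B|=n}F(A\cup B)\ge F(A)\,\frac{(M-N-2M\epsilon_0)_+^n}{n!}.$$

Summing Eq. (A-3) over these $B$ and over $n\le L$ therefore replaces $e^{-M\delta}$ by $e^{-N\delta}$, with relative loss $M^{-0.48+o(1)}$. Large sets are absorbed into $\beta$ as before. Since $e^{-N\delta}=(1+\delta)^{-N}(1+O(N\delta^2))$, Eq. (7) follows.

Lemma 3 below, which does not use the dynamics, gives $\sum bF=1+O(\epsilon)$. Together with Eq. (7) and $\sum p=1$, this proves the total variation bound. ∎

## B The entropies

We call $H$ a *weight* if it has the form

$$H(A)=E_x\prod_{\{i,j\}\subset A}\chi(x_i,x_j;w_{ij},w_{ji}),$$

where the $x_i$ are i.i.d., and each factor is symmetric under $i\leftrightarrow j$, lies in $[e^{-2s},e^{2s}]$, and has synaptic mean one for every $x$. Both $F$ and $G(A)=\prod_{\{i,j\}\subset A}g_{ij}$ are weights.

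Write $w_S$ for the synapses inside $S$. Then $\mathbb E[H(A)\mid w_S]=H(S)$ for $S\subset A$. Put $\nu_H=bH\,\mathbf 1\{|A|\le L\}$.

### B.1 Self-averaging

**Lemma 3.** *Let $H$ be a weight. Let $\phi(A)$ depend only on $A$ and $w_A$, with $|\phi(A)|\le M^{o(1)}$ for $|A|\le L$. Then w.o.p., for every $S$ with $|S|\le4$, the sum $\sum_{A\supset S}\nu_H(A)\phi(A)$ is within $\epsilon\,\delta^{|S|}$ of its conditional mean given $w_S$.*

*Proof.* Condition on $w_S$. The difference equals $(\delta/(1+\delta))^{|S|}E_B\,\xi(B)$. Here $B$ has the independent law $b$ on the neurons outside $S$, and $\xi(B)$ is the centred value of $H\phi\,\mathbf 1\{|\cdot|\le L\}$ at $S\cup B$.

Fix an integer $\ell$, and write the $2\ell$-th moment of $E_B\xi$ using independent sets $B_1,\dots,B_{2\ell}$. A term vanishes unless each set meets another. In that case the number of repetitions, $n=\sum_a|B_a|-|\bigcup_aB_a|$, is at least $\ell$.

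Bound $|\xi(B)|$ by $M^{o(1)}(H(S\cup B)+1)$ and expand each $H$ into its factors. Among the pairs not inside $S$, one that occurs only once contributes mean one. One that occurs several times contains a repeated neuron, so there are at most $2\ell Ln$ such pairs. By Jensen's inequality and Hoeffding's lemma, each contributes at most $e^{8\ell^2s^2}$. The term is therefore at most $M^{o(1)}y^n$, where $y=e^{16\ell^3Ls^2}=M^{o(1)}$.

Put $v=1/(\delta(1+\mu))=M^{1-o(1)}$. Independence across neurons gives $Ev^n\le(1+4^\ell\delta^2v)^N\le e^{4^\ell}$. The moment is thus at most $M^{o(1)}(y/v)^\ell=M^{-\ell+o(1)}$. Markov's inequality bounds the failure probability by $M^{-0.1\ell+o(1)}$. As $\ell$ is arbitrary, a union bound over $S$ finishes the proof. ∎

### B.2 Matching the moments exactly

**Lemma 4.** *Let $m\le4$, and let $H$ be a weight with $H(S)=F(S)$ whenever $|S|\le m$. W.o.p. there is a distribution $q$ that has exactly the same moments as $p$ up to order $m$, equals $p$ on sets larger than $L$, and satisfies $\|q-\nu_H\|_1\le M^{-0.3+o(1)}$.*

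*Proof.* For a measure $\rho$, write $\rho[S]=\sum_{A\supset S}\rho(A)$. Let $p'=\min(p,(1-\epsilon)\nu_F)$. For $|S|\le m$, $F(S)$ is bounded above and below, so Eq. (7) and Lemma 3 give

$$p'[S]=\delta^{|S|}F(S)\,(1+O(\epsilon)).$$

Put $\gamma_j=M^{-0.3-0.03j}$, so that $\gamma_0\gg\dots\gg\gamma_4\gg\epsilon$. Let $\psi$ be the polynomial of degree at most $m$ with $E\psi(j+K)=1-\gamma_j$ for $j=0,\dots,m$. The map $\psi\mapsto E\psi(\cdot+K)$ is triangular with unit diagonal, and its entries are polynomials in $\mu$. Hence $\psi$ exists, and $|\psi-1|\le M^{-0.3+o(1)}$ on $[0,L]$.

Let $q'(A)=\psi(|A|)\nu_H(A)\ge0$. Use Lemma 3 and the Poisson approximation of the binomial law, whose error is $M^{-1+o(1)}$. This gives

$$e_S\equiv p'[S]-q'[S]=\delta^{|S|}F(S)\,\gamma_{|S|}\,(1+o(1)),$$

uniformly over $|S|\le m$. On these sets define

$$\zeta(S)=\sum_{S'\supset S,\ |S'|\le m}(-1)^{|S'\setminus S|}e_{S'},$$

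and put $\zeta=0$ on larger sets. Möbius inversion gives $\zeta[S]=e_S$. The terms with $S'\ne S$ total at most $\delta^{|S|}\gamma_{|S|+1}M^{o(1)}$ in absolute value, so $\zeta\ge0$. Its total mass is $e_\emptyset=O(\gamma_0)$. The measure $q=(p-p')+q'+\zeta$ has all the required properties. ∎

### B.3 Proof of Theorem 2

Write $D(\rho\|b)=\sum\rho\log(\rho/b)$. Suppose a distribution $\rho$ has negligible mass on sets larger than $L'$, and $\|\rho-\nu_H\|_1\le M^{-0.3+o(1)}$. We claim that

$$D(\rho\|b)=E\,\mathbb E[H_K\log H_K]+O(M^{-0.3+o(1)}),\qquad H_k=H(\{1,\dots,k\}).\tag{B-1}$$

The entropies of two vectors in $[0,1]^n$ at $\ell^1$ distance $\theta\le1/2$ differ by at most $\theta\log(n/\theta)$. On sets of size at most $L'$, both $\log n$ and $|\log b|$ are $M^{o(1)}$. On larger sets they are polynomial in $M$, and the mass is negligible. So $D(\rho\|b)$ equals $\sum\nu_H\log H$ to the stated accuracy. Lemma 3 with $\phi=\log H$, followed by Poisson approximation, gives Eq. (B-1).

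If $\rho$ has the same means as $p$, then

$$S_{\rm ind}-S(\rho)=D(\rho\|b)-D(p_{\rm ind}\|b).\tag{B-2}$$

By convexity, the last term is at most $C\log M\sum_i|\langle r_i\rangle_p-\langle r_i\rangle_b|$. Theorem 1, Eq. (A-1) and Lemma 3 bound this by $M^{-0.45+o(1)}$.

Take $\rho=p$ and $H=F$. Since $E[\binom K2d_K]=\frac{\mu^2}2Ed_{K+2}$, we obtain the first formula in Eq. (9).

Next, take $q$ from Lemma 4 with $H=G$ and $m=2$. Independence of the pairs gives $\mathbb E[G_k\log G_k]=\binom k2d_2$. Since $p_{\rm pair}$ has the largest entropy among distributions with these moments,

$$D(p_{\rm pair}\|b)\le D(q\|b)=\tfrac12\mu^2d_2+O(M^{-0.3+o(1)}).$$

For the reverse inequality we use the Gibbs variational bound

$$D(\rho\|b)\ge\sum\rho\,\Phi-\log\sum b\,e^\Phi,\tag{B-3}$$

with $\rho=p_{\rm pair}$ and $\Phi=\log G$. This $\Phi$ is quadratic in the $r_i$, so

$$\sum p_{\rm pair}\Phi=\sum q\,\Phi=\tfrac12\mu^2d_2+O(M^{-0.3+o(1)}).$$

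Moreover $\sum bG=1+O(\epsilon)$ w.o.p., by Lemma 3 and because the sets larger than $L$ have negligible expected weight. This proves the second formula in Eq. (9), and Eq. (10) follows.

Finally, $D(q\|p_{\rm pair})=D(q\|b)-D(p_{\rm pair}\|b)\le M^{-0.3+o(1)}$. By Pinsker's inequality, $p_{\rm pair}$ is within $M^{-0.15+o(1)}$ of $q$, and hence of $bG/\sum bG$. ∎

## C The function $\Delta(\mu)$

Let $Q_k$ be the law of the synapses among $k$ neurons, and let $P_k=F_kQ_k$. Then $\binom k2d_k=D(P_k\|Q_k)$. To sample $P_k$, first draw the intervals. Then draw each pair independently from $w_{ij}Q$, $w_{ji}Q$ or $Q$, according to its *type*: $j\to i$, $i\to j$, or no overlap.

We use Shearer's inequality for relative entropy [19]. If the reference measure is a product, and each coordinate lies in exactly $c$ blocks of a given list, then the divergences of the block marginals sum to at most $c$ times the full divergence. It has two consequences.

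First, take as blocks the pairs inside each set of $k-1$ neurons, so that $c=k-2$. For any law invariant under relabelling the neurons, the divergence per pair is then nondecreasing in the number of neurons. In particular, $d_2\le d_3\le\cdots$.

Second, take the single pairs $e$ as blocks. For any law $\rho$ of the synapses and any discrete variable $Z$, with entropy $S(Z)$,

$$D(\rho\|Q_k)\ge E\,D(\rho(\cdot\mid Z)\|Q_k)-S(Z)\ge\sum_eE\,D(\rho(w_e\mid Z)\|Q)-S(Z).\tag{C-1}$$

**Large $k$.** Convexity gives $d_k\le u\kappa$. For a lower bound, cut the time axis into $n$ cells, each containing on average $2/n$ of the two endpoints of a random interval. For snapshots, use $n$ equal cells and the starts alone. Let $Z$ record the cells of all endpoints, so that $S(Z)\le2k\log n$.

The type of a pair is determined by $Z$ unless the two intervals have endpoints in a common cell, which has probability at most $4/n$. Equation (C-1) gives

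$$d_k\ge\Big(u-\frac4n\Big)\kappa-\frac{4\log n}{k-1}.$$

Choosing $n=\lceil k\kappa\rceil$ yields

$$0\le u\kappa-d_k\le C\kappa\,(k\kappa)^{-1/2}.\tag{C-2}$$

**Small $k\kappa$.** Let $e=\{1,2\}$, let $\tau$ be its type, and let $w_{-e}$ denote all other pairs. The chain rule and symmetry give $d_k-d_2\le I(w_e;w_{-e})$, where $I$ is mutual information under $P_k$.

Given $w_{-e}$, the density of $w_e$ with respect to $Q$ is $1+a(w_{12}-1)+a'(w_{21}-1)$, where $a,a'$ are the posterior probabilities of the two overlapping types. Unconditionally, $a=a'=u/2$. Bound relative entropy by the $\chi^2$ divergence, and use $\mathrm{Var}(w_{12})\le C\kappa$ and Pinsker's inequality. This gives

$$I(w_e;w_{-e})\le C\kappa\,E\big(|a-u/2|+|a'-u/2|\big)^2\le C\kappa\,I(\tau;w_{-e}).$$

Only $2(k-2)$ of the other pairs depend on $x_1,x_2$, and each has divergence at most $\kappa$ from $Q$ given the intervals. Therefore

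$$I(\tau;w_{-e})\le I(x_1,x_2;w_{-e}\mid x_3,\dots,x_k)\le2(k-2)\kappa,$$

and so

$$d_k-d_2\le C(k-2)\kappa^2.\tag{C-3}$$

**Proof of Theorem 3.** The $d_k$ are nondecreasing with limit $u\kappa$, and $K$ is stochastically increasing in $\mu$. Together with Eq. (10), this gives (a). Averaging Eqs. (C-2) and (C-3), with $E(K+2)^{-1/2}\le\mu^{-1/2}$, gives (c).

For (b), $d_2=\mathbb E[g_{12}\log g_{12}]$ is a strictly convex function of $u$ that vanishes at $u=0$. Hence $d_2/u$ is strictly increasing in $u$. At $u=1$, Jensen's inequality gives $d_2\le\kappa$, with equality exactly when $w_{12}=w_{21}$ almost surely.

Finally, $x\log x=x-1+\frac12(x-1)^2(1+O(s))$ on $[e^{-s},e^s]$, and $\mathrm{Var}(g_{12})=\frac12u^2(1+\eta)\mathrm{Var}(w_{12})$. These give Eq. (12). ∎

## D Models of order four and six

Put $\bar w_{ij}=(w_{ij}+w_{ji})/2$, $\tilde w_{ij}=(w_{ij}-w_{ji})/2$ and $\Sigma(x,y)=\mathrm{sgn}(x-y)$. For snapshots, with the $x_i$ uniform on $[0,1]$,

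$$F(A)=E_x\prod_{\{i,j\}\subset A}\big(\bar w_{ij}+\Sigma(x_i,x_j)\,\tilde w_{ij}\big).\tag{D-1}$$

Whenever $(\bar w+y\tilde w)Q$ is a probability law, its divergence from $Q$ is

$$c(y)=\mathbb E[\bar w\log\bar w]+\sum_{n\ge1}\frac{y^{2n}\,\mathbb E[\bar w\,(\tilde w/\bar w)^{2n}]}{2n(2n-1)}.$$

Odd powers vanish by the exchange symmetry of $Q$. Thus $c$ is a convex, strictly increasing function of $y^2$. It is smooth near $y=\pm1$, with $c(\pm1)=\kappa$ and $c'(1)>0$. By Theorem 2 and Eq. (C-2),

$$S_{\rm ind}-S_{\rm true}=(1+o(1))\,\mu^2\kappa/2.\tag{D-2}$$

### D.1 Order four is not sufficient

We regard kernels as operators on $L^2[0,1]$. Let $\mathcal V$ be the space of bounded antisymmetric kernels $V$ with $V1=0$. A bounded antisymmetric kernel orthogonal to $\mathcal V$ has the form $a(x)-a(y)$, so its cyclic sums over triples vanish.

Direct integration gives $\Sigma^3(x,y)=2(x-y)(|x-y|-1)$. For $x>y>t$, the cyclic sums of $\Sigma$ and $\Sigma^3$ are $1$ and $-4(x-y)(y-t)$. Hence $\langle V,\Sigma\rangle$ and $\langle V,\Sigma^3\rangle$ are linearly independent functionals on $\mathcal V$.

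Up to nonzero constants, these functionals are the derivatives at $\Omega=\Sigma$ of $\iint c(\Omega)$ and of $\mathrm{tr}\,\Omega^4$. Apply the inverse function theorem on a plane in $\mathcal V$ on which they are independent. It gives an antisymmetric kernel $\Omega$, as close to $\Sigma$ in the uniform norm as we wish, with

$$\Omega1=\Sigma1,\qquad \mathrm{tr}\,\Omega^4=\mathrm{tr}\,\Sigma^4,\qquad \kappa'\equiv\iint c(\Omega)<\kappa.$$

Define a weight $H$ by Eq. (D-1) with $\Omega$ in place of $\Sigma$. We claim that $H(S)=F(S)$ for $|S|\le4$. On expanding the product, the coefficients are integrals of products of $\Omega$ over the edges of a graph, and they factor over connected components. The connected graphs with two to four vertices fall into four classes:

- The single edge, and every graph containing a triangle, has two adjacent vertices with the same other neighbours. Exchanging them reverses the sign, so the integral is zero.
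- The path with three edges gives $\langle\Omega1,\Omega\,\Omega1\rangle=0$.
- The stars with two or three edges depend only on $\Omega1$.
- The four-cycle gives $\pm\mathrm{tr}\,\Omega^4$.

All of these agree with their values for $\Sigma$, which proves the claim.

By convexity, $\mathbb E[H_k\log H_k]\le\binom k2\kappa'$. Lemma 4 with $m=4$, together with Eqs. (B-1) and (B-2), gives $S_{\rm ind}-S_4\le\mu^2\kappa'/2+o(1)$. By Eq. (D-2), $\Delta_4\ge1-\kappa'/\kappa-o(1)$. This proves Theorem 4(a). ∎

### D.2 Order six is sufficient

Let $X_{ij}=\tilde w_{ij}/\mathbb E\tilde w^2$. Let $\varphi_1,\varphi_2,\dots$ be dense in the unit ball of continuous functions on $[e^{-s},e^s]^2$. Define

$$\xi^l_{ij}=\varphi_l(w_{ij},w_{ji})-\mathbb E[\bar w\varphi_l]-\mathbb E[\tilde w\varphi_l]\,X_{ij},$$

$$a_{jk}=(X_{1j}X_{2j}-1)(X_{1k}X_{2k}-1)-(X_{1j}-X_{2j})(X_{1k}-X_{2k}),$$

$$f=a_{34}\,a_{56}+\sum_l2^{-l}\,\xi^l_{13}\xi^l_{23}\xi^l_{14}\xi^l_{24}.$$

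This is a bounded continuous function of the synapses among six neurons.

A *kernel law* is one in which the $x_i$ are independent and uniform and, given them, the pairs are independent with laws $\pi(x_i,x_j)$. Let $\Omega(x,y)$ and $\Xi^l(x,y)$ be the means of $X$ and $\xi^l$ under $\pi(x,y)$, and write $\Omega_x=\Omega(x,\cdot)$. Under a kernel law,

$$Ef=\iint\Big[(\langle\Omega_x,\Omega_y\rangle-1)^2-\langle\Omega_x-\Omega_y,1\rangle^2\Big]^2+\sum_l2^{-l}\iint\langle\Xi^l_x,\Xi^l_y\rangle^2\ \ge0.\tag{D-3}$$

Under $P_6$ we have $\Omega=\Sigma$ and $\Xi^l=0$. Since $\langle\Sigma_x,\Sigma_y\rangle=1-2|x-y|$ and $\langle\Sigma_x,1\rangle=2x-1$, it follows that $Ef=0$ under $P_6$.

Conversely, suppose $Ef=0$ under a kernel law. Then every $\Xi^l$ vanishes almost everywhere, so $\pi=(\bar w+\Omega\tilde w)Q$. The bracket in Eq. (D-3) also vanishes almost everywhere. It is continuous in $(\Omega_x,\Omega_y)$, so it vanishes for every two points in the support of the law of $\Omega_x$ in $L^2$. Taking the two points equal gives $\|\Omega_x\|=1$ almost surely. Jensen's inequality in the variable $\Omega^2$ now gives

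$$\iint D(\pi(x,y)\|Q)=\iint c(\Omega)\ge\kappa.\tag{D-4}$$

**Lemma 5.** *Let $\bar f$ be the average of $f$ over ordered six-tuples of distinct neurons among $k$. For every $\theta\in(0,\kappa)$ there is $\gamma>0$ such that $Q_k(\bar f\le\gamma)\le\exp[-\binom k2(\kappa-\theta)]$ for all large $k$.*

*Proof.* Suppose the bound fails along a sequence with $k\to\infty$ and $\gamma\to0$. The laws $Q_k(\cdot\mid\bar f\le\gamma)$ are invariant under relabelling and have divergence per pair at most $\kappa-\theta$. By compactness, their finite marginals converge along a subsequence to those of an infinite exchangeable array $\rho$, with $E_\rho f\le0$. By the monotonicity in Appendix C and lower semicontinuity, every finite marginal of $\rho$ has divergence per pair at most $\kappa-\theta$.

The Aldous–Hoover theorem [20, ch. 7] states that an infinite jointly exchangeable array is a mixture of kernel laws, indexed by a further uniform variable $x_0$. By Eq. (D-3), almost every component has $Ef=0$, and therefore satisfies Eq. (D-4).

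Apply Eq. (C-1) to $n$ neurons, with $Z$ recording the first $j$ binary digits of $x_0,\dots,x_n$. Its entropy is $O(jn)$. Letting $n\to\infty$ shows that the law of one pair, given $j$ digits of $x_0,x_1,x_2$, has mean divergence at most $\kappa-\theta$ from $Q$. As $j\to\infty$, martingale convergence, lower semicontinuity and Fatou's lemma give $E\iint D(\pi\|Q)\le\kappa-\theta$. This contradicts Eq. (D-4). ∎

**Proof of Theorem 4(b).** Define

$$U(A)=\mu^{-6}\sum_{\text{distinct }i_1,\dots,i_6\in A}f(i_1,\dots,i_6)+\Big(\frac{|A|}\mu-1\Big)^6.$$

This is a polynomial of degree six in the $r_i$. Its mean is therefore the same under $p$ and under the maximum entropy model of order six. Theorem 1, Eq. (A-1), Lemma 3 and the identity $E_{P_6}f=0$ show that w.o.p. this mean is $E(K/\mu-1)^6+o(1)=o(1)$.

If repeated indices are allowed, with diagonal entries set to zero, the sum of $f$ becomes a sum of squares. The sum over distinct indices is thus at least $-C|A|^5$. Consequently $U\ge-C/\mu$ for all $A$, once $\mu$ is large.

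Fix a small $\theta>0$, and take $\gamma$ from Lemma 5. There is a fixed $\gamma'>0$ such that, for large $\mu$, the inequality $U(A)\le\gamma'$ forces both $|A|\ge(1-\theta)\mu$ and $\bar f\le\gamma$. With $\Phi=-\kappa\mu^2U/\gamma'$, Lemma 5 gives

$$\mathbb E\sum_Ab(A)e^{\Phi(A)}\le e^{-\kappa\mu^2}+\exp\Big[-\tfrac12(1-\theta)^2(\kappa-\theta)\mu^2+O(\mu)\Big].$$

By Markov's inequality, $\sum be^\Phi$ exceeds $e^\mu$ times this bound with probability at most $e^{-\mu}$. Equations (B-2) and (B-3) then give, with probability tending to one,

$$S_{\rm ind}-S_6\ge\tfrac12(1-\theta)^2(\kappa-\theta)\mu^2-o(\mu^2).$$

Since $\theta$ is arbitrary and $S_6\ge S_{\rm true}$, comparison with Eq. (D-2) proves that $\Delta_6\to0$ in probability. ∎
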